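\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}

\title{Proportionally Representative Clustering Without Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportionally representative fairness (PRF) asks that every group of data points receive nearby centers in proportion to its size. Aziz, Lee, Morota Chu and Vollen showed how to achieve PRF together with $3$-approximate proportional fairness (PF) in any metric space, given the distances between the points. We show that the distances are not needed. A deterministic algorithm obtains both guarantees in $O(n^2\log 2k)$ time by asking each point only which of two other points is closer. The factor $3$ is optimal for this information, and for fixed $k\ge2$ the running time is optimal among deterministic algorithms. For $n\le 2k$ we lower the factor to the optimal value $2$. We also prove that the factor $1+\sqrt2$ for discrete clustering is optimal under PRF, and give a polynomial-time lottery that satisfies PRF and selects all points with equal probability.
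\end{abstract}

\section{Introduction}

Clustering is increasingly used to choose people or opinions that speak for a population. In such applications a large and cohesive group should get its share of the representatives. The metric that defines cohesion, however, is seldom observed. A person can usually tell which of two others is closer to her views. It is much harder to tell whether she is closer to her neighbor than some stranger is to his.

An instance of centroid clustering consists of a metric space $(\X,d)$, a set $N$ of $n$ agents located in $\X$, a set $M$ of candidate centers, and an integer $1\le k\le n$. Agents may share a location. An outcome $X$ consists of $k$ centers from $M$, counted with multiplicity, and $d(i,X)=\min_{x\in X}d(i,x)$. The setting is \emph{unconstrained} if $M=\X$, and \emph{discrete} if $M$ is a given finite set.

Aziz et al.~\cite{ALMV} introduced the axiom PRF and the Spatial Expanding Approval Rule (SEAR). Their main theorem states that, in the unconstrained setting, SEAR takes $O(n^2\log n+kn^2)$ time and selects $k$ agents that satisfy PRF and $3$-approximate PF. SEAR grows balls around all agents at a common rate, so it relies on comparing distances across agents. This suggests the following question. \emph{Does proportional representation in a metric space require knowing the metric?}

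\paragraph{Contributions.}
It does not. We define an ordinal axiom that implies PRF and $3$-PF in every metric space consistent with the agents' rankings of one another. Our main result, Theorem~\ref{thm:main}, is an algorithm that satisfies this axiom. It keeps both guarantees of the main theorem of \cite{ALMV} and needs strictly less information. For $k=n^{o(1)}$ it is also faster than the best known implementation of SEAR, which takes $O(n^2\log n)$ time~\cite{Kra}. Table~\ref{tab:summary} gives a comparison.

The theorem is tight in two respects. No ordinal rule that satisfies PRF has a PF factor below $3$ (Theorem~\ref{thm:lower}). For fixed $k\ge2$, a deterministic algorithm that selects agents needs $\Omega(n^2)$ queries to satisfy PRF, even if it can query distances (Proposition~\ref{prop:time}). For $n\le2k$, a refinement of our algorithm satisfies PRF with the optimal factor $2$ (Proposition~\ref{prop:two}).

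For general $n/k$ we do \emph{not} lower the factor $3$ for algorithms that know the distances. We show only that such an algorithm cannot reach $2.14$ if it satisfies PRF and selects agents (Proposition~\ref{prop:cardinal}). In the discrete setting we settle the corresponding question: the factor $1+\sqrt2$ of \cite{ALMV} is optimal under PRF (Theorem~\ref{thm:discrete}).

Finally, we show that PRF is compatible in polynomial time with giving every agent the same chance of selection (Theorem~\ref{thm:lottery}).

\begin{table}[t]
\centering
\begin{tabular}{@{}lllcl@{}}\toprule
& Input & $\rho$-PF & PRF & Complexity\\\midrule
\textbf{Theorem~\ref{thm:main}} & \textbf{rankings} & $3$ (optimal) & \checkmark & $O(n^2\log 2k)$\\
\textbf{Proposition~\ref{prop:two}} ($n\le 2k$) & \textbf{rankings} & $2$ (optimal) & \checkmark & $O(n^2\log 2k)$\\
SEAR \cite{ALMV,Kra} & distances & $3$ & \checkmark & $O(n^2\log n)$\\
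Greedy Capture \cite{CFLM,MS} & distances & $1+\sqrt2$ & -- & NP-hard\\
Cookson et al.\ \cite{CDO2} & distances & $2$ & -- & existence only\\\bottomrule
\end{tabular}
\caption{Guarantees for unconstrained clustering in general metric spaces. In the first row, optimality is among ordinal rules that satisfy PRF.}
\label{tab:summary}
\end{table}

\section{Related Work}

\subsection{Fair clustering}

Chen et al.~\cite{CFLM} introduced PF and showed that Greedy Capture achieves the factor $1+\sqrt2$. Micha and Shah~\cite{MS} studied the unconstrained setting, where Greedy Capture is NP-hard to run, and gave a $(2+\epsilon)$-approximation for Euclidean space.

Cookson, Deltl and Oh~\cite{CDO1} proved a lower bound of $2.1508$ for the discrete setting. In later work~\cite{CDO2} they used Scarf's theorem to show that some set of $k$ agents always satisfies $2$-PF, which is optimal. That result gives neither PRF nor a polynomial-time algorithm. Proposition~\ref{prop:cardinal} shows that PRF cannot be added to it.

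Kellerhals and Peters~\cite{KP1} related PRF to other fairness notions. Kraiczy et al.~\cite{Kra} implemented SEAR in $O(n^2\log n)$ time by amortizing the weight updates, and our running-time analysis uses the same kind of bookkeeping. They also obtain approximate representation from a random sample of the agents. Ebadian and Micha~\cite{EM} studied PF for lotteries that treat all agents equally. We return to their work in Section~\ref{sec:sortition}.

\subsection{Comparison with multi-winner voting}

SEAR descends from the ordinal Expanding Approvals Rule (EAR) of Aziz and Lee~\cite{AL}. Kalayci, Kempe and Kher~\cite{KKK} showed that EAR satisfies $5.71$-PF, and Kellerhals and Peters~\cite{KP2} obtained the factor $2+\sqrt5$ from rankings. In those papers the agents rank an arbitrary finite candidate set, and exact PRF is not guaranteed. In ours they rank only one another, while coalitions may deviate to any point of the space. We know of no earlier ordinal rule that satisfies PRF.

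We borrow the reweighting of agents from EAR and SEAR. The counting argument in Lemma~\ref{lem:pay} and the case distinction in Proposition~\ref{prop:implies} are adapted from Lemmas~1 and~2 of \cite{ALMV}. The new ingredient is the way approvals expand. EAR synchronizes the agents by rank, and SEAR by distance. We synchronize them by the \emph{remaining weight} of the agents they approve.

\section{Towards an Ordinal Axiom for Proportional Representation}

We first recall the two axioms. Throughout, $\ell$ is a positive integer.

\begin{definition}[$\rho$-approximate Proportional Fairness \cite{CFLM}]
An outcome $X$ satisfies $\rho$-PF if, for every $S\subseteq N$ with $|S|\ge n/k$ and every $c\in M$, some $i\in S$ has $d(i,X)\le\rho\, d(i,c)$.
\end{definition}

\begin{definition}[PRF for Unconstrained Clustering \cite{ALMV}]
An outcome $X$ satisfies PRF if, whenever $S\subseteq N$ has size at least $\ell n/k$ and diameter $y$, at least $\ell$ centers of $X$ are each within distance $y$ of some member of $S$.
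\end{definition}

A \emph{profile} gives each agent $i$ a strict ranking $\succ_i$ of $N$ in which $i$ comes first. A metric space is \emph{consistent} with the profile if $j\succ_i j'$ implies $d(i,j)\le d(i,j')$. A \emph{comparison} asks whether $j\succ_i j'$. If distances are available, a comparison costs two distance evaluations. An \emph{ordinal rule} selects $k$ agents from the profile alone. It satisfies an axiom if its outcome does so in every consistent space.

Rankings do not reveal the diameter of a group. We therefore let each member measure proximity against the other members.

\begin{definition}[Ordinal PRF]
An agent $x$ \emph{serves} a set $S\subseteq N$ if $x\succeq_i j$ for some $i,j\in S$. A set $X$ of $k$ agents satisfies \emph{ordinal PRF} if every $S\subseteq N$ with $|S|\ge\ell n/k$ is served by at least $\ell$ members of $X$.
\end{definition}

PRF implies $\frac{3+\sqrt{17}}2$-PF and nothing better \cite[Proposition~1]{ALMV}. The ordinal axiom gives more.

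\begin{proposition}\label{prop:implies}
If $X$ satisfies ordinal PRF, then it satisfies PRF and $3$-PF in every consistent metric space.
\end{proposition}

\begin{proof}
If $x$ serves $S$, then $d(i,x)\le d(i,j)$ for some $i,j\in S$. The right-hand side is at most the diameter of $S$, which proves PRF.

Now let $|S|\ge n/k$ and $c\in\X$. Choose $x\in X$ and $i,j\in S$ with $d(i,x)\le d(i,j)$. If $d(j,c)\le2d(i,c)$, then
\[ d(i,x)\le d(i,c)+d(j,c)\le 3d(i,c).\]
Otherwise,
\[ d(j,x)\le 2d(i,j)\le 2d(i,c)+2d(j,c)\le 3d(j,c).\qedhere\]
\end{proof}

\section{Fairness for the Unconstrained Setting}

Our algorithm, the \emph{Neighborhood Approval Rule}, works as follows. Every agent starts with weight $1$. In each round, every agent approves her nearest neighbors until their remaining weight is enough to pay for a center. Since everyone approves that much weight, someone is approved by that much weight. This agent becomes a center, and her supporters pay for her.

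To avoid sorting, we cut each ranking into blocks of $\beta$ consecutive agents and approve whole blocks. We compensate by lowering the price of a center from $n/k$ to $\theta$, where
\[\beta=\lceil n/k^2\rceil,\qquad \theta=n/k-\beta+1 .\]
We have $\beta\le n/k$. This is clear if $k=1$ or $n\le k^2$, and otherwise $\beta\le 2n/k^2\le n/k$. Hence $1\le\theta\le n/k$. We write $w(A)=\sum_{i\in A}w_i$.

\begin{algorithm}[ht]
\caption{Neighborhood Approval Rule}
\label{alg:nar}
\begin{algorithmic}
\STATE \textbf{Input:} comparison access to a profile on $N$, and an integer $k\le n$
\STATE \textbf{Output:} a set of $k$ agents
\STATE Cut each ranking into consecutive blocks of size $\beta$ (the last may be smaller)
\STATE $w_i\gets1$ for all $i\in N$; \ $X\gets\emptyset$
\WHILE{$|X|<k$}
\STATE For each $i$, let $A_i$ be the shortest union of initial blocks of $\succ_i$ with $w(A_i)\ge\theta$
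\STATE For each $x$, let $s(x)=w(\{i: x\in A_i\})$
\STATE Among the agents of positive weight, choose $x$ with the largest $s(x)$, and add her to $X$
\STATE Collect total weight $\theta$ from $\{i:x\in A_i\}$, starting with $x$ and exhausting each agent before moving to the next
\ENDWHILE
\STATE Return $X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every profile, Algorithm~\ref{alg:nar} runs in $O(n^2\log 2k)$ time, using only comparisons, and returns $k$ distinct agents that satisfy ordinal PRF. The outcome therefore satisfies PRF and $3$-PF simultaneously in all metric spaces consistent with the profile.
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{lem:average}
If a round starts with $w(N)\ge\theta$, then the chosen agent $x$ has $s(x)\ge\theta$.
\end{lemma}

\begin{proof}
The sets $A_i$ exist because $w(N)\ge\theta$. Exchanging the order of summation gives
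\[\sum_{x\in N}w_x\,s(x)=\sum_{i\in N}w_i\,w(A_i)\ge\theta\,w(N).\]
So some agent of positive weight has $s(x)\ge\theta$.
\end{proof}

Call a payment from $i$ to a center $x$ \emph{admissible} if, at the start of the round,
\[ w(\{j: j\succ_i x\})<n/k .\]

\begin{lemma}\label{lem:pay}
Suppose that, starting from unit weights, $k$ distinct agents are selected in $k$ rounds. Suppose that each round collects at most $n/k$, that all payments are admissible, and that the final total weight is less than $n/k$. Then the selected agents satisfy ordinal PRF.
\end{lemma}

\begin{proof}
Let $|S|\ge\ell n/k$. Call a round \emph{relevant} if it starts with $w(S)\ge n/k$ and lowers $w(S)$. The weight of $S$ falls from at least $\ell n/k$ to below $n/k$, by at most $n/k$ per round. So there are at least $\ell$ relevant rounds.

In a relevant round, some $i\in S$ pays for the new center $x$. The agents whom $i$ strictly prefers to $x$ have weight less than $n/k\le w(S)$, so they do not include all of $S$. Hence $x\succeq_i j$ for some $j\in S$, and $x$ serves $S$.
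\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Output size.}
Before round $t\le k$ the total weight is $n-(t-1)\theta\ge\theta$. By Lemma~\ref{lem:average}, the price $\theta$ can be collected. The chosen agent $x$ belongs to $A_x$ and pays first. Since $w_x\le1\le\theta$, her weight drops to zero and she is not chosen again.

\underline{Fairness.}
Suppose that $i$ pays for $x$, so that $x\in A_i$. By minimality, the blocks of $A_i$ other than the last have total weight less than $\theta$. At most $\beta-1$ agents of the last block are ranked above $x$. The agents above $x$ therefore have weight less than $\theta+\beta-1=n/k$, and the payment is admissible. The final total weight is
\[n-k\theta=k(\beta-1)<n/k.\]
Lemma~\ref{lem:pay} gives ordinal PRF, and Proposition~\ref{prop:implies} gives PRF and $3$-PF.

\underline{Running time.}
A ranking has at most $k^2$ blocks. We find them by splitting at the middle block boundary with linear-time selection~\cite{BFPRT} and recursing on both sides. This takes $O(n\log2k)$ time per agent, and no further comparisons are made.

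We maintain the sets $A_i$, a table recording their members, and the numbers $w(A_i)$ and $s(x)$. Weights only fall, so each $A_i$ only grows. Inserting $x$ into $A_i$ changes $w(A_i)$ and $s(x)$ in constant time, for $O(n^2)$ time in total. A payment by an agent $u$ changes $w(A_i)$ whenever $u\in A_i$, and $s(x)$ whenever $x\in A_u$. These updates take $O(n)$ time. Every payment except the last of its round exhausts the payer, so there are at most $n+k$ payments. The remaining work is $O(n)$ per round. All numbers are multiples of $1/k$ between $0$ and $n$. The loop thus takes $O(n^2)$ time.
\end{proof}

Lemma~\ref{lem:pay} leaves much freedom in the choice of centers. When coalitions are pairs, this freedom lowers the factor. Call a profile \emph{symmetric} if all the rankings are induced by one strict order on the unordered pairs of agents. Every metric yields such a profile when ties are broken by a fixed order on pairs.

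\begin{proposition}\label{prop:two}
If $n\le 2k$ and the profile is symmetric, then an outcome that satisfies PRF and $2$-PF in all consistent spaces can be computed from comparisons in $O(n^2\log 2k)$ time. No factor below $2$ can be guaranteed, even with distances and without PRF.
\end{proposition}

\begin{proof}
If $k=1$ or $k=n$, any $k$ distinct agents meet every coalition. So assume $2\le k<n\le2k$. Then $\beta=1$ and $1<\theta=n/k\le2$.

Let $f(i)$ be the agent whom $i$ ranks directly after herself. Call the arc $(i,f(i))$ \emph{open} if neither end is a center. While there is an open arc, take one such that no open arc $(h,i)$ has $h\ne f(i)$. Select $f(i)$, charge her $1$, and charge $i$ the amount $\theta-1$.

Such an arc exists. Indeed, take an open arc $(i,f(i))$ whose pair comes last in the order on pairs. For any $h\notin\{i,f(i)\}$ the pair $\{h,i\}$ comes later still, so $(h,i)$ is not an open arc. After the round, no open arc touches either payer. Hence the ends of open arcs always have full weight. There are at most $n/2\le k$ such rounds, and each takes $O(n)$ time. Both payments are admissible: $f(i)$ prefers nobody to herself, and $i$ prefers only herself to $f(i)$.

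When no arc is open, continue with the loop of Algorithm~\ref{alg:nar}. The proof of Theorem~\ref{thm:main} gives PRF and the running time.

For PF, let $|S|\ge n/k>1$ and $c\in\X$. We may assume that $S$ contains no center. Choose distinct $i,j\in S$ with $d(j,c)\le d(i,c)$. The arc $(i,f(i))$ is not open, so $f(i)\in X$ and
\[d(i,X)\le d(i,f(i))\le d(i,j)\le 2d(i,c).\]

For the lower bound we use a circle, as Filtser and Filtser~\cite{FF} do for a single center. Take $k=3$ and two distant circles of circumference $3$ with the arc metric, each holding three equally spaced agents. One circle has at most one center. If it has none, the claim is clear. Otherwise the center is at distance $p\le1/2$ from its nearest agent, and at distances $1-p$ and $1+p$ from the other two. A point on the unit arc between these two agents halves both distances.
\end{proof}

We now show that the factor $3$ in Theorem~\ref{thm:main} cannot be improved in general. The following standard extension supplies the points to which coalitions deviate.

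\begin{lemma}\label{lem:extend}
Let $\rho\ge1$ and $|S|\ge n/k$. Suppose that $d(i,X)+d(j,X)>\rho\,d(i,j)$ for all $i,j\in S$, including $i=j$. Then one point can be added to the space so that $X$ violates $\rho$-PF.
\end{lemma}

\begin{proof}
Choose $\rho'>\rho$ for which the inequalities still hold, and put $r_i=d(i,X)/\rho'>0$. Add a point $c$ with $d(c,v)=\min_{i\in S}(r_i+d(i,v))$. This function of $v$ is $1$-Lipschitz. Since $r_i+r_j\ge d(i,j)$, it also satisfies $d(c,v)+d(c,v')\ge d(v,v')$. So the extension is a metric, and $\rho\,d(i,c)\le\rho r_i<d(i,X)$ for every $i\in S$.
\end{proof}

\begin{theorem}\label{thm:lower}
For $\rho<3$, no ordinal rule satisfies both PRF and $\rho$-PF.
\end{theorem}

\begin{proof}
A \emph{gadget} has eleven agents: four pairs $Z,P_1,P_2,P_3$, called \emph{inner}, and three single agents $o_1,o_2,o_3$. Indices are read modulo $3$. We take four gadgets and $k=11$, so that $n/k=4$. Order all pairs of agents according to the rows of Table~\ref{tab:gadget}, breaking ties within a row arbitrarily. This order defines the profile.

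\begin{table}[t]
\centering
\begin{tabular}{@{}lccc@{}}\toprule
Type of pair & $d_1$ & $d_2$ & $d_3$\\\midrule
within $Z$ or within $P_s$ & 0 & 0 & 0\\
$o_s$ and $o_t$, $s\ne t$ & 1 & 1 & 1\\
$Z$ and $P_s$ & 1 & 1 & 1\\
$P_s$ and $P_t$, $s\ne t$ & 2 & 1 & 1.141\\
$o_s$ and $P_s$ & 3 & $1$ if $s\in\{2,3\}$, otherwise $2$ & 1.142\\
$o_s$ and $P_{s+1}$ & 3 & $1$ if $s=2$, otherwise $2$ & 1.445\\
$o_s$ and $P_{s+2}$ & 3 & 2 & 2.1\\
$o_s$ and $Z$ & 3 & 2 & 2.1\\
different gadgets & 10 & 10 & 10\\\bottomrule
\end{tabular}
\caption{Three metrics on the same 44 agents.}
\label{tab:gadget}
\end{table}

The column $d_1$ is a metric. It is consistent with the profile because it is nondecreasing. The column $d_2$ is a metric because its nonzero values within a gadget are $1$ and $2$. For its consistency, only the three rows that join some $o_s$ to some $P_t$ need checking. Along these rows, $o_1$ and $P_1$ see the distances $(2,2,2)$, while $o_2$ and $P_3$ see $(1,1,2)$, and $o_3$ and $P_2$ see $(1,2,2)$. All are nondecreasing. Cyclic shifts of the indices in $d_2$ are consistent for the same reason.

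Let $X$ be the outcome of an ordinal rule that satisfies PRF. Some gadget contains at most two centers. Under $d_1$, its eight inner agents have diameter $2$ and are at distance at least $3$ from all other agents. By PRF, the gadget has exactly two centers and both are inner.

Suppose first that neither center is in $Z$. Some $P_t$ contains no center. Under $d_1$, the members of $Z$ are at distance $1$ from $X$, and those of $P_t$ are at distance $2$. The set $Z\cup P_t$ has four agents and diameter $1$, so Lemma~\ref{lem:extend} applies to it.

Suppose now that one center is in $Z$. After a cyclic shift, both centers lie in $Z\cup P_1$. Under $d_2$, the members of $P_3$ are at distance $1$ from $X$, and $o_2,o_3$ are at distance $2$. The set $P_3\cup\{o_2,o_3\}$ has four agents and diameter $1$, so Lemma~\ref{lem:extend} applies again.
\end{proof}

\begin{remark}
The proof does not depend on ties. Let $d_0$ give the pairs of agents distinct values in $(1,2)$ that increase along their order. For small $\eta>0$, the argument goes through for $d_1+\eta d_0$ and $d_2+\eta d_0$, which induce the profile strictly.
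\end{remark}

The same gadget limits what can be done when the distances are known.

\begin{proposition}\label{prop:cardinal}
There is an unconstrained instance in which no outcome consisting of agents satisfies both PRF and $2.14$-PF.
\end{proposition}

\begin{proof}
Use $d_3$ from Table~\ref{tab:gadget}. Within a gadget, every nonzero distance is at least $1$, and the only distance above $2$ is $2.1$, between a single agent and an inner agent. A detour between these through a third location has length at least $1+1.142$. So $d_3$ is a metric.

Since $1.141<1.142$, PRF again forces some gadget to have exactly two centers, both inner. In the first case of the preceding proof, $Z\cup P_t$ satisfies the hypothesis of Lemma~\ref{lem:extend} because $1+1.141>2.14$. In the second case, the distances from $P_3$, $o_3$ and $o_2$ to $X$ are at least $1$, $1.445$ and $2.1$. The hypothesis then follows from
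\[1+1.445>2.14\cdot1.142,\qquad 1+2.1>2.14\cdot1.445,\qquad 1.445+2.1>2.14.\]
Adding one point for each of the finitely many outcomes gives a single instance.
\end{proof}

We close the section with the lower bound on the running time.

\begin{proposition}\label{prop:time}
Let $2\le k\le n/4$. A deterministic algorithm that selects $k$ agents satisfying PRF makes $\Omega(n^2/k)$ distance queries in the worst case.
\end{proposition}

\begin{proof}
Put $\Delta=\lfloor n/(4k)\rfloor$. Call an agent \emph{light} while she has appeared in fewer than $\Delta$ queries, counting the current one. Answer each new query with $1$ if both agents are light, and with $2$ otherwise. Suppose that the algorithm returns $X$ after at most $n\Delta/8$ queries. Give each unqueried pair the distance $2$ if it contains a center, and $1$ otherwise. Distances in $\{1,2\}$ always form a metric.

At most $n/4$ agents are no longer light. At most $k\Delta\le n/4$ agents are centers or are at distance $1$ from a center. The remaining agents number at least $n/2\ge n/k$. They have diameter $1$ and are at distance $2$ from $X$, which violates PRF.
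\end{proof}

\section{Fairness for the Discrete Setting}

In the discrete setting, the cohesion of a group is measured through the candidates.

\begin{definition}[PRF for Discrete Clustering \cite{ALMV}]
An outcome $X$ satisfies PRF if, whenever $|S|\ge\ell n/k$ and there are $\ell'\le\ell$ candidates within distance $y$ of all members of $S$, at least $\ell'$ centers of $X$ are each within distance $y$ of some member of $S$.
\end{definition}

The discrete version of SEAR satisfies PRF and $(1+\sqrt2)$-PF \cite[Theorem~2]{ALMV}. No rule that satisfies PRF does better, whatever its information and running time.

\begin{theorem}\label{thm:discrete}
For every $\rho<1+\sqrt2$ there is a discrete instance with $n=6$ and $k=3$ in which no outcome satisfies both PRF and $\rho$-PF.
\end{theorem}

\begin{proof}
Choose $0<\eta<1/10$ with $(1+\sqrt2)(1-2\eta)>\rho$. Place agents $a,b,u$ and candidates $x,x',c$ on a cycle with the shortest-path metric and edge lengths
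\[ux=xa=1-2\eta,\qquad ac=\sqrt2-1,\qquad cb=1,\qquad bx'=x'u=1-\eta.\]
Take two copies of the cycle, with all distances between them equal to $10$. Let $X$ satisfy PRF, and consider a copy with at most one center.

The group $\{a,u\}$ has the candidate $x$ within distance $1-2\eta$. So the copy has a center, and this center is not $x'$. The group $\{u,b\}$ has the candidate $x'$ within distance $1-\eta$, so the center is not $c$. The center is therefore $x$. Then
\[\frac{d(a,X)}{d(a,c)}=(1+\sqrt2)(1-2\eta)>\rho,\qquad
\frac{d(b,X)}{d(b,c)}=1+\sqrt2-2\eta>\rho .\]
The group $\{a,b\}$ and the candidate $c$ violate $\rho$-PF.
\end{proof}

\section{Sortition and Fairness}\label{sec:sortition}

We return to the unconstrained axiom and assume that distances are known. A lottery over sets of $k$ agents is \emph{fair} if it selects each agent with probability $k/n$. Fair Greedy Capture is a fair lottery whose outcomes satisfy $\frac{3+\sqrt{17}}2$-PF~\cite{EM,KP1}. It draws each center from a ball, whose diameter may be twice its radius, so its analysis does not give exact PRF. Exact PRF can be added at no loss in the factor.

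\begin{theorem}\label{thm:lottery}
There is a fair lottery, samplable in polynomial time, all of whose outcomes satisfy PRF and $\frac{3+\sqrt{17}}2$-PF.
\end{theorem}

\begin{proof}
Let $q=n/k$, and let $B(x,r)$ be the set of agents within distance $r$ of $x$. Start from unit weights and perform $k$ rounds, each consisting of three steps.
\begin{enumerate}
\item Find the smallest $r$ for which some nonempty set $K$ of agents of positive weight has $w(K\cap B(x,r))\ge q$ for all $x\in K$.
\item For each $x\in K$, fix payments $p_x(j)\le w_j$ from the agents $j\in K\cap B(x,r)$ that sum to $q$. Start with $x$ and exhaust each agent before moving to the next.
\item Compute a stationary distribution $\pi$ of the Markov chain on $K$ with transition probabilities $p_x(j)/q$. Draw $x$ from $\pi$, select her, and collect the payments $p_x$.
\end{enumerate}

\underline{Running time.}
Every round starts with total weight at least $q$, so the largest distance between agents is a feasible value of $r$. For each of the at most $n^2$ relevant radii, we find the largest $K$ by repeatedly deleting agents that violate the condition. Weights remain multiples of $1/k$, so $\pi$ solves a linear system of polynomial size.

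\underline{Equal probabilities.}
A selected agent loses all her weight and is not selected again. Given the history, agent $j$ is selected in a round with probability $\pi_j$. By stationarity, her expected payment in that round is $\sum_x\pi_xp_x(j)=q\pi_j$. The $k$ rounds collect all the weight, so her total payment is $1$. She is therefore selected with probability $1/q$.

\underline{PRF and PF.}
Let $S$ have size at least $\ell q$ and diameter $y$. While $w(S)\ge q$, the members of $S$ with positive weight form a feasible set $K$ at radius $y$, so $r\le y$. As in Lemma~\ref{lem:pay}, at least $\ell$ such rounds collect a payment from $S$. Each of them selects a center within distance $y$ of the payer. This proves PRF, which implies the PF bound by \cite[Proposition~1]{ALMV}.
\end{proof}

Ebadian and Micha~\cite{EM} proved a lower bound of $2$ on the PF factor of fair lotteries, and Cookson et al.~\cite{CDO2} raised the question of whether it is tight. It is not.

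\begin{proposition}
There is an instance with $M=N$ in which every fair lottery has an outcome that violates $\rho$-PF for all $\rho<3$.
\end{proposition}

\begin{proof}
Take a star with three legs of length $1$. Place four agents at the hub, three at each tip, and one on each leg at distance $1/3$ from the hub. Then $n=16$, and we let $k=2$. Some agent away from the tips is selected with probability at most $7/8$. So in some outcome both centers are at tips, and one leg has no center.

The hub and this leg hold $8=n/k$ agents. Let them deviate to the single agent on the leg. The distance falls from $1$ to $1/3$ at the hub, from $2$ to $2/3$ at the tip, and from $4/3$ to $0$ for the single agent.
\end{proof}

\section{Discussion}

The guarantees of SEAR in the unconstrained setting do not depend on spatial information. They follow from an ordinal axiom that can be met for every profile of rankings, and rankings allow nothing better than the factor $3$.

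Several gaps remain. For rules that know the distances, select agents and satisfy PRF, the best PF factor lies between $2.14$ and $3$. Theorem~\ref{thm:lower} shows that any progress on the upper bound must use more than the rankings. For fair lotteries the best factor lies between $3$ and $\frac{3+\sqrt{17}}2$, and it would be interesting to know whether ordinal PRF is compatible with equal selection probabilities. Finally, our bounds on the deterministic running time match only for fixed $k$.

\end{document}
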